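# A short proof that the minimizers of regularized quadratic functions in Krylov spaces increase in norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the theorem of Cartis, Gould and Lange that, for a quadratic regularized by a power $p>2$ of the Euclidean norm, the minimizers over its successive Krylov spaces have nondecreasing norms. The proof compares one first-order optimality equation at two minimizers, and also shows that the norms increase strictly for as long as the spaces grow.

**Keywords** regularized quadratic functions · Krylov subspaces · Lanczos basis · comparison principle

**Mathematics Subject Classification (2020)** 90C20 · 90C26

## 1 Introduction

Let $H$ be a real symmetric $n\times n$ matrix, not necessarily definite, let $g\in\mathbb{R}^n$, $\sigma>0$ and $p>2$, and consider

$$Q(x):=\tfrac12x^THx+g^Tx+\tfrac1p\sigma\|x\|^p, \tag{1.1}$$

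where the norm is Euclidean. Krylov methods minimize $Q$ over the nested spaces

$$\mathscr K_j:=\operatorname{span}\{g,Hg,\dots,H^{j-1}g\}.$$

As $Q$ is continuous and coercive, it has a global minimizer $x_j$ over each $\mathscr K_j$. Cartis, Gould and Lange [1, Thm.1] proved that the norms $\|x_j\|$ and the multipliers $\mu_j=\sigma\|x_j\|^{p-2}$ are nondecreasing in $j$. Their theorem had been anticipated for $p=3$ by Lange [7], and parallels a trust-region result of Lukšan, Matonoha and Vlček [8]. Our purpose is to give a simpler proof.

The argument in [1], which adapts and repairs that in [8], is the only earlier proof known to us. It passes from $x_k$ to $x_\ell$ through an auxiliary minimization problem, and rests on five results:

- the characterization of global minimizers by semi-definiteness of a shifted Hessian;
- the absence of the "hard case" for irreducible tridiagonal matrices [1, Lem.4];
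- the invariance of Krylov spaces under shifts [1, Lem.2];
- the monotonic dependence of the solution norm on the shift [1, Lem.3];
- a version of Steihaug's theorem [9] that conjugate-gradient iterates grow in norm [1, Lem.1].

We use none of these. Instead we observe that, in a Lanczos basis with suitable signs, every minimizer has positive coordinates. The theorem then follows by looking at the index where the ratio of the coordinates of $x_k$ and $x_\ell$ is largest.

The devices involved are classical. The basis is due to Lanczos [6], and was applied to the trust-region subproblem in [5]. Giving the Lanczos matrix nonpositive off-diagonal entries in order to prove monotonicity is the approach of Frommer [4], who treats Stieltjes functions of positive definite matrices by M-matrix theory; see also Druskin [3]. Taking absolute values and examining an extremal ratio are standard in Perron–Frobenius theory [2, 10]. Our contribution is to apply these devices directly to the nonconvex function (1.1).

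Section 2 contains the complete proof, and Section 3 records what else the same argument gives.

## 2 The main result

Let $m$ be the grade of $H$ and $g$, that is, the largest dimension of the spaces $\mathscr K_j$. If $g=0$ then every $x_j$ is zero and there is nothing to prove, so we suppose that $g\ne0$. Once two consecutive Krylov spaces coincide, so do all later ones, and thus $\dim\mathscr K_j=j$ for $1\le j\le m$.

We need two lemmas. The first is the usual Lanczos reduction with a particular choice of signs, and we prove it for completeness.

**Lemma 1** There are orthonormal vectors $v_1,\dots,v_m$, the first $j$ of which span $\mathscr K_j$ for each $j\le m$, real numbers $\alpha_1,\dots,\alpha_m$ and positive numbers $\beta_1,\dots,\beta_m$ such that, for all $x=\sum_{i=1}^m z_iv_i$,

$$\tfrac12x^THx+g^Tx=\sum_{i=1}^m\left(\tfrac12\alpha_iz_i^2-\beta_iz_{i-1}z_i\right),\quad\text{where } z_0:=1. \tag{2.1}$$

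**Proof.** Apply the Gram–Schmidt process to $g,Hg,\dots,H^{m-1}g$. Since $Hv_i\in\mathscr K_{i+1}$ and $H$ is symmetric, $v_j^THv_i=0$ when $|i-j|>1$. The numbers

$$\beta_1:=-v_1^Tg\quad\text{and}\quad\beta_i:=-v_i^THv_{i-1}\quad(2\le i\le m)$$

are nonzero, because $g$ is a nonzero multiple of $v_1$ and $Hv_{i-1}\in\mathscr K_i\setminus\mathscr K_{i-1}$. Choose the signs of $v_1,\dots,v_m$ in turn to make them positive. Expanding the quadratic gives (2.1) with $\alpha_i:=v_i^THv_i$. □

We call the $z_i$ the *coordinates* of $x$, and always set $z_0=1$ and $z_{m+1}=\beta_{m+1}=0$. The second lemma determines the signs of the coordinates of a minimizer.

**Lemma 2** Let $1\le j\le m$, let $x$ be any global minimizer of $Q$ over $\mathscr K_j$, with coordinates $z_i$, and let $\mu=\sigma\|x\|^{p-2}$. Then, for $1\le i\le j$,

$$(\alpha_i+\mu)z_i=\beta_iz_{i-1}+\beta_{i+1}z_{i+1} \tag{2.2}$$

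and $z_i>0$.

**Proof.** By (2.1), equation (2.2) is the condition $\partial Q/\partial z_i=0$. The vector $\hat x\in\mathscr K_j$ with coordinates $|z_i|$ has the same norm as $x$, so

$$0\ge Q(x)-Q(\hat x)=\sum_{i=1}^j\beta_i\left(|z_{i-1}z_i|-z_{i-1}z_i\right).$$

The terms of the sum are nonnegative, and so they all vanish. Thus $\hat x$ is also a minimizer, and it too satisfies (2.2). For $1\le i\le j$ we therefore have

$$z_{i-1}z_i\ge0\quad\text{and}\quad(\alpha_i+\mu)|z_i|\ge\beta_i|z_{i-1}|.$$

If $z_{i-1}>0$, the first inequality gives $z_i\ge0$ and the second gives $z_i\neq0$. Positivity follows by induction from $z_0=1$. □

The theorem now requires a single comparison.

**Theorem 1** Let $H$ be real and symmetric, $g\neq0$, $\sigma>0$ and $p>2$, and let $m$ be the grade of $H$ and $g$. For $1\le j\le m$, let $x_j$ be a global minimizer of $Q$ over $\mathscr K_j$, and let $\mu_j=\sigma\|x_j\|^{p-2}$. Then

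$$\|x_k\|<\|x_\ell\|\quad\text{and}\quad\mu_k<\mu_\ell\qquad\text{for }1\le k<\ell\le m. \tag{2.3}$$

Moreover, each $x_j$ is unique.

**Proof.** Since $\sigma>0$ and $p>2$, the two inequalities in (2.3) are equivalent, and it suffices to prove either one.

Let $u$ and $w$ be the coordinates of $x_k$ and $x_\ell$. By Lemma 2, they are positive up to the indices $k$ and $\ell$ respectively, and they vanish thereafter. In particular, $u\ne w$. Let

$$t:=\max_{0\le j\le k}\frac{u_j}{w_j},$$

so that $0\le u_j\le tw_j$ for all $0\le j\le m+1$, and let $i$ be the smallest index at which the maximum is attained.

If $i=0$, then $t=1$. Hence $0\le u\le w$ componentwise, and $u\ne w$ gives $\|x_k\|<\|x_\ell\|$.

If $i\ge1$, then $u_{i-1}<tw_{i-1}$, $u_i=tw_i$ and $u_{i+1}\le tw_{i+1}$. As $\beta_i>0$ and $\beta_{i+1}\ge0$, equation (2.2) for $u$ and for $w$ gives

$$(\alpha_i+\mu_k)u_i=\beta_iu_{i-1}+\beta_{i+1}u_{i+1}<t\left(\beta_iw_{i-1}+\beta_{i+1}w_{i+1}\right)=(\alpha_i+\mu_\ell)u_i .$$

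Dividing by $u_i>0$ yields $\mu_k<\mu_\ell$. This proves (2.3).

Finally, the same argument applies when $k=\ell$, provided that $u\ne w$. Two distinct minimizers over $\mathscr K_k$ would thus each have smaller norm than the other, which is impossible. □

Theorem 1 contains [1, Thm.1], which states the corresponding weak inequalities for $1\le k\le\ell\le m$.

## 3 Comments and conclusions

The regularization term played little part in the proof. Lemma 2 needs only that every minimizer satisfies (2.2) for some scalar $\mu$, and that passing from $x$ to $\hat x$ affects nothing but the quadratic (2.1). Under these conditions, the two cases in the proof of Theorem 1 show that

$$\|x_k\|<\|x_\ell\|\quad\text{or}\quad\mu_k<\mu_\ell\qquad\text{for }1\le k<\ell\le m. \tag{3.1}$$

For example, suppose that $\sigma=0$ and that $H$ is positive definite on $\mathscr K_\ell$. Then $x_k$ and $x_\ell$ exist and both multipliers are zero, so (3.1) gives $\|x_k\|<\|x_\ell\|$. This is the conjugate-gradient property of [9] and [1, Lem.1]. It was an ingredient of the earlier proof, and here it is a by-product.

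Similarly, suppose that $x_j$ minimizes $\tfrac12x^THx+g^Tx$ over $\mathscr K_j$ subject to $\|x\|\le\Delta$, where $\Delta>0$. The first-order conditions give (2.2) with a multiplier $\mu_j\ge0$ for which $\mu_j(\Delta-\|x_j\|)=0$. The first alternative in (3.1) then forces $\mu_k=0\le\mu_\ell$, while the second forces $\|x_\ell\|=\Delta\ge\|x_k\|$. Hence both the norms and the multipliers are nondecreasing, and we recover the monotonicity theorem of [8].

As in [1, §3], the Euclidean norm may be replaced by $\|x\|_M=(x^TMx)^{1/2}$ for a symmetric positive definite $M$, if the Krylov spaces are generated by $M^{-1}H$ and $M^{-1}g$. It suffices to apply Theorem 1 to $M^{-1/2}HM^{-1/2}$ and $M^{-1/2}g$ in the variable $M^{1/2}x$.

All of these statements concern exact minimizers over Krylov spaces. They do not assert that $x_m$ minimizes $Q$ over $\mathbb{R}^n$, which can fail in the hard case [1, §3].

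## References

1. C. Cartis, N. I. M. Gould, and M. Lange. On monotonic estimates of the norm of the minimizers of regularized quadratic functions in Krylov spaces. *BIT*, 60:583–589, 2020.
2. L. Collatz. Einschließungssatz für die charakteristischen Zahlen von Matrizen. *Mathematische Zeitschrift*, 48:221–226, 1942.
3. V. Druskin. On monotonicity of the Lanczos approximation to the matrix exponential. *Linear Algebra and its Applications*, 429(7):1679–1683, 2008.
4. A. Frommer. Monotone convergence of the Lanczos approximations to matrix functions of Hermitian matrices. *Electronic Transactions on Numerical Analysis*, 35:118–128, 2009.
5. N. I. M. Gould, S. Lucidi, M. Roma, and Ph. L. Toint. Solving the trust-region subproblem using the Lanczos method. *SIAM Journal on Optimization*, 9(2):504–525, 1999.
6. C. Lanczos. An iteration method for the solution of the eigenvalue problem of linear differential and integral operators. *Journal of Research of the National Bureau of Standards*, 45(4):255–282, 1950.
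7. M. Lange. Subproblem solutions in cubic regularisation methods. M.Sc. thesis, University of Oxford, England, 2017.
8. L. Lukšan, C. Matonoha, and J. Vlček. On Lagrange multipliers of trust-region subproblems. *BIT*, 48(4):763–768, 2008.
9. T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM Journal on Numerical Analysis*, 20(3):626–637, 1983.
10. H. Wielandt. Unzerlegbare, nicht negative Matrizen. *Mathematische Zeitschrift*, 52:642–648, 1950.
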